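\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\hfill$\Box$\medskip}
\newcommand{\cH}{{\cal H}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cG}{{\cal G}}
\newcommand{\R}{{\mathscr R}}
\newcommand{\ii}{{\rm i}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\begin{center}
{\LARGE The exact gap between the minimal rank and the minimal inertias of an operator-valued function subject to two operator equations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} {\small
Let $X$ run over the common Hermitian solutions of a consistent pair $B_2XB_2^*=A_2$, $B_3XB_3^*=A_3$. For matrices, formulas of Tian show that the minimal rank of $A_1-B_1XB_1^*$ is the sum of its minimal positive and negative inertias. We determine exactly how far this identity extends to bounded Hilbert space operators. It holds for all $A_1,B_1$ if and only if the kernels of $B_2$ and $B_3$ are nested or form a semi-Fredholm pair. For every other pair we find all possible gaps and construct examples attaining them. The minimal inertias can both be zero while the minimal rank is infinite, even when $B_1,B_2,B_3$ have closed ranges. The main tool is an exact formula for the minimal rank and inertias of $A-BXC-(BXC)^*$ subject to $\|X\|\le c$. We also prove a lower bound for matrices with Gaussian rational entries. Under one equation, the least norm of a rank minimizer can be tested up to a factor $3$ in polynomial time. Under two equations this is NP-hard up to a factor $2^{L^{1-\varepsilon}}$, where $L$ is the input length and $0<\varepsilon<1$ is fixed.}

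\section{Introduction}

We use the following notation.
\begin{enumerate}
\item[] Hilbert spaces are complex and operators are bounded. Matrices are operators between finite-dimensional spaces.
\item[] $A^*$, $\R(A)$, ${\mathscr N}(A)$ and $\|A\|$ are the adjoint, range, kernel and operator norm of $A$. If $A$ has finite rank, $A^\dag$ is its Moore--Penrose inverse.
\item[] $y^*x$ is the inner product of two vectors, and $xy^*$ is the operator $z\mapsto (y^*z)x$.
\item[] Dimensions take values in $\{0,1,\ldots,\infty\}$, and $r(A)=\dim\R(A)$. The space $\ell^2_k$ is ${\mathbb C}^k$ for finite $k$, and $\ell^2$ for $k=\infty$.
\item[] For Hermitian $A$, the inertia $i_+(A)$ (respectively $i_-(A)$) is the supremum of the dimensions of the finite-dimensional subspaces on which $x^*Ax$ is positive (negative) definite. Thus $r(A)=i_+(A)+i_-(A)$.
\item[] Inequalities between Hermitian operators refer to the L\"owner ordering.
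\end{enumerate}

Let $B_j:\cH\to\cK_j$ be operators and let $A_j$ be Hermitian on $\cK_j$, $j=1,2,3$. Put
\begin{equation}\label{phi}
\phi(X)=A_1-B_1XB_1^*,\qquad
\cS=\{\,X=X^*\mid B_2XB_2^*=A_2,\ B_3XB_3^*=A_3\,\}.
\end{equation}
We always assume that $\cS$ is nonempty, and write $\cS_0$ for the corresponding set with $A_2=0$ and $A_3=0$.

For matrices, Tian \cite[Theorem 3.3]{T} found the extremal ranks and inertias of $\phi$ on $\cS$. His formulas for the minima have the shape
\begin{align*}
\min i_\pm[\phi(X)]&=\gamma+\max\{\alpha_\pm,\ \beta_\pm\},\\
\min r[\phi(X)]&=2\gamma+\max\{\alpha_++\alpha_-,\ \beta_++\beta_-,\ \alpha_++\beta_-,\ \alpha_-+\beta_+\},
\end{align*}
where $\alpha_\pm,\beta_\pm,\gamma$ are combinations of ranks and inertias of block matrices. Given the inertia formulas, the rank formula is therefore equivalent to
\begin{equation}\label{law}
\min_{X\in\cS} r[\phi(X)]=\min_{X\in\cS} i_+[\phi(X)]+\min_{X\in\cS} i_-[\phi(X)].
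\end{equation}
The closing section of \cite{T} asserts that most of its conclusions carry over to Hilbert space operators. The block formulas would then involve differences of infinite ranks, but (\ref{law}) keeps its meaning. The difficulty is that the solutions must be bounded, while the matrix formulas say nothing about the norm of a minimizer. This suggests two problems.

\begin{problem}\label{P1}{\rm
Given the two operator equations in (\ref{phi}), find all triples $(\min i_+,\min i_-,\min r)$ that occur as $\cK_1$, $A_1$ and $B_1$ vary. In particular, decide when (\ref{law}) always holds.}
\end{problem}

\begin{problem}\label{P2}{\rm
For matrices, decide whether the least norm of a rank minimizer of $\phi$ on $\cS$ can be estimated efficiently, given that the minimal rank itself can be computed.}
\end{problem}

To state the answers, let $\cN_j={\mathscr N}(B_j)$ for $j=2,3$, and put
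\begin{equation}\label{spaces}
\cH_0=\cN_2\cap\cN_3,\quad \cH_1=(\cN_2+\cN_3)^\perp,\quad
\cH_2=\cN_2\ominus\cH_0,\quad \cH_3=\cN_3\ominus\cH_0 .
\end{equation}
As in Kato \cite[Chapter IV]{K}, the pair $(\cN_2,\cN_3)$ is {\em semi-Fredholm} if $\cN_2+\cN_3$ is closed and at least one of $\cH_0$, $\cH_1$ is finite-dimensional. Define
\begin{equation}\label{kappa}
d=\min\{\dim\cH_2,\ \dim\cH_3\},\qquad
\kappa=\begin{cases}0&\text{if $(\cN_2,\cN_3)$ is semi-Fredholm},\\ d&\text{otherwise}.\end{cases}
\end{equation}
Note that $d=0$ exactly when the kernels are nested, that is, when one contains the other.

Our main result, Theorem \ref{main}, says that the triples in Problem \ref{P1} are exactly the $(p,q,\rho)$ with
$$
p+q\le\rho\le p+q+\kappa .
$$
Theorem \ref{hard} answers Problem \ref{P2}. A factor $3$ is achievable in polynomial time under one equation, whereas a nearly exponential factor is NP-hard under two.

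The positive parts of both theorems rest on Theorem \ref{ball}, which gives the minimal rank and inertias of
\begin{equation}\label{psi}
\psi(X)=A-BXC-(BXC)^*
\end{equation}
over a norm ball. That theorem also gives the minima over the positive semi-definite common solutions of two matrix equations, provided that $\R(B_1^*)\subseteq\R(B_2^*)+\R(B_3^*)$. This settles part of open problem (a) of \cite{T}.

The closest earlier work known to us is the following.
\begin{enumerate}
\item[(i)] Liu and Tian \cite{LT} found the extremal ranks and inertias of (\ref{psi}) for matrices with no bound on $X$. Cohen and Dancis \cite{CD} studied the inertias of block band completions.
\item[(ii)] Completions of block operators with minimal negative inertia are treated in \cite{Ba} and its references.
\item[(iii)] The multiplier $tBB^*+t^{-1}C^*C$ used below is that of Petersen's lemma \cite{P}. The rank zero case of Theorem \ref{ball} is essentially known. It amounts to the Fej\'er--Riesz type factorization of a nonnegative quadratic operator polynomial \cite{RR}, and is closely related to the two-term decomposition of bilinear forms in \cite{PS,HM,E}. Our contribution is the formula for arbitrary rank, with both inertias minimized at once.
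\item[(iv)] The use of neutral subspaces and of signs attached to real eigenvalues in Lemma \ref{pencil} follows the theory of Hermitian pencils \cite{GLR}. Encoding a hard problem in the choice of a matrix square root, as in Section 4, is an idea also used in \cite{BC}.
\end{enumerate}

We need two lemmas of standard facts.

\begin{lemma}\label{basic}
Let $A$ and $A'$ be Hermitian, and let $T$ and $N$ be operators on suitable spaces.
\begin{enumerate}
\item[{\rm(a)}] $i_\pm(T^*AT)\le i_\pm(A)$. If $A\le A'$, then $i_+(A)\le i_+(A')$ and $i_-(A)\ge i_-(A')$.
\item[{\rm(b)}] $i_\pm(A+A')\le i_\pm(A)+i_\pm(A')$ and $i_\pm(N+N^*)\le r(N)$.
\item[{\rm(c)}] For Hermitian matrices of a fixed order, the conditions $i_+\le p$ and $i_-\le q$ define closed sets.
\item[{\rm(d)}] For matrices $S_2,S_3\ge0$, we have $\begin{bmatrix}S_2&Y\\Y^*&S_3\end{bmatrix}\ge0$ if and only if $Y=S_2^{1/2}KS_3^{1/2}$ with $\|K\|\le1$.
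\end{enumerate}
\end{lemma}

\begin{lemma}[Halmos \cite{H}]\label{halmos}
Let $\cN_2,\cN_3$ be closed subspaces of $\cH$. Up to unitary equivalence, $\cH=\cH'\oplus(\cG\oplus\cG)$, where $\cH'$ reduces the orthogonal projectors onto $\cN_2$ and $\cN_3$, and these projectors commute on $\cH'$. The parts of $\cN_2$ and $\cN_3$ in $\cG\oplus\cG$ are
$$
\{(0,g)\mid g\in\cG\}\quad\text{and}\quad\{(-Sg,\,(I-S^2)^{1/2}g)\mid g\in\cG\}
$$
for an operator $0\le S\le I$ on $\cG$.
\end{lemma}

\section{The minimal rank and inertias of $A-BXC-(BXC)^*$ subject to $\|X\|\le c$}

We begin with matrices. The important feature of the next lemma is that the norm of the solution does not depend on the order $m$.

\begin{lemma}\label{pencil}
Let $A,P,Q$ be Hermitian matrices of order $m$ with $P,Q\ge0$, and let $p,q$ be nonnegative integers such that
\begin{equation}\label{hyp}
i_+(A-tP-t^{-1}Q)\le p,\qquad i_-(A+tP+t^{-1}Q)\le q\qquad\text{for all }t>0 .
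\end{equation}
Then there is a unitary $U$ such that $\Psi=A-P^{1/2}UQ^{1/2}-Q^{1/2}U^*P^{1/2}$ satisfies $i_+(\Psi)\le p$ and $i_-(\Psi)\le q$.
\end{lemma}

\begin{proof}
In Steps 1--3 we assume that $P,Q>0$ and that $\det(sA-s^2Q-P)$ has $2m$ distinct roots.

{\em Step 1: a Hermitian pencil.} Put
$$
H=\begin{bmatrix}A&-I\\-I&0\end{bmatrix},\qquad G=\begin{bmatrix}-Q&0\\0&P^{-1}\end{bmatrix}.
$$
Both matrices have $i_+=i_-=m$. Taking Schur complements gives
$$
\det(H+sG)=\det(P^{-1})\det(sA-s^2Q-P)
$$
and, for $s>0$,
\begin{align}
i_+(H+sG)&=m+i_+(A-s^{-1}P-sQ)\in[m,\,m+p],\label{plus}\\
i_+(-H+sG)&=m+i_-(A+s^{-1}P+sQ)\in[m,\,m+q].\label{minus}
\end{align}
The roots $s_j$ are nonzero. Choose $v_j\ne0$ with $(H+s_jG)v_j=0$. These vectors form a basis of ${\mathbb C}^{2m}$. Since $(s_j-\bar s_l)v_l^*Gv_j=0$, we have
\begin{equation}\label{orth}
v_l^*Gv_j=v_l^*Hv_j=0\qquad\text{unless } s_j=\bar s_l .
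\end{equation}
So $H+sG$ is block diagonal in this basis. As $G$ is nonsingular, a pair of nonreal roots gives a $2\times2$ block with zero diagonal that is nonsingular for all real $s$. After scaling $v_j$, a real root gives the $1\times1$ block $\epsilon_j(s-s_j)$, where $\epsilon_j=v_j^*Gv_j=\pm1$.

{\em Step 2: grouping the roots.} Consider $f(s)=i_+(H+sG)-m$ for $s>0$ away from the roots. It vanishes near $0$ and near $\infty$, it jumps by $\epsilon_j$ at $s_j$, and by (\ref{plus}) its values lie in $\{0,\ldots,p\}$. For $l=1,\ldots,p$, collect in one group the roots at which $f$ passes between $l-1$ and $l$. This partitions the positive roots into at most $p$ nonempty groups.

After renumbering, a group consists of $s_1<\cdots<s_{2k}$ with signs $+,-,\ldots,+,-$. Let $\omega(s)=\prod_{j=1}^{2k}(s-s_j)$, so that $\omega'(s_j)$ has sign $-\epsilon_j$. Comparing the coefficients of $s^{2k-1}$ in the Lagrange interpolation formula for $s^e$ gives
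$$
\sum_{j=1}^{2k}\frac{s_j^e}{\omega'(s_j)}=\begin{cases}0,&0\le e\le 2k-2,\\1,&e=2k-1.\end{cases}
$$
The $k$ vectors $z_a=\sum_{j=1}^{2k}|\omega'(s_j)|^{-1/2}s_j^av_j$, $0\le a\le k-1$, are linearly independent and satisfy
$$
z_a^*Gz_b=-\sum_j\frac{s_j^{a+b}}{\omega'(s_j)}=0,\qquad
z_a^*Hz_b=\sum_j\frac{s_j^{a+b+1}}{\omega'(s_j)}=\begin{cases}1,&a=b=k-1,\\0,&\text{otherwise}.\end{cases}
$$
On their span, $G$ vanishes and $H$ is positive semi-definite of rank one.

By (\ref{minus}), the same construction applies to $(-H,G)$. It partitions the negative roots into at most $q$ groups. Each group yields half as many vectors as it has roots, and on their span $G$ vanishes and $H$ is negative semi-definite of rank one. From each pair of nonreal roots, take the $v_j$ with ${\rm Im}\,s_j>0$.

In total we have $m$ independent vectors. By (\ref{orth}), the $2m\times m$ matrix $Z$ with these columns satisfies
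$$
Z^*GZ=0,\qquad i_+(Z^*HZ)\le p,\qquad i_-(Z^*HZ)\le q .
$$

{\em Step 3: the unitary matrix.} Let $Z_1,Z_2$ be the upper and lower halves of $Z$. Then $Z_2^*P^{-1}Z_2=Z_1^*QZ_1$. Hence $Z_1u=0$ implies $Zu=0$, and so $Z_1$ is nonsingular. It follows that $U=P^{-1/2}Z_2Z_1^{-1}Q^{-1/2}$ is unitary and that $Z^*HZ=Z_1^*\Psi Z_1$. Thus $\Psi$ has the required inertias.

{\em Step 4: the general case.} For $\eta>0$, consider the nonempty open set of Hermitian triples $(A',P',Q')$ with
$$
\|A'-A\|<\eta,\qquad \eta I<P'-P<2\eta I,\qquad \eta I<Q'-Q<2\eta I .
$$
Each of them satisfies (\ref{hyp}), by Lemma \ref{basic}(a) and $t+t^{-1}\ge2$. The discriminant of $\det(sA'-s^2Q'-P')$ is a polynomial in the real coordinates of the triple. It is nonzero at $A'=0$, $P'={\rm diag}(1,\ldots,m)$, $Q'=I$, and hence somewhere in our open set. Steps 1--3 give a unitary $U_\eta$ for such a triple. Let $\eta\to0$ along a sequence for which $U_\eta$ converges, and apply Lemma \ref{basic}(c).
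\end{proof}

\begin{theorem}\label{ball}
Let $A$ be Hermitian on a Hilbert space $\cK$, let $B:\cH'\to\cK$ and $C:\cK\to\cH''$ be operators, and let $c>0$. Define $\psi(X)$ by {\rm(\ref{psi})} for $X:\cH''\to\cH'$, and put $W(t)=tBB^*+t^{-1}C^*C$. Then
\begin{align}
\min_{\|X\|\le c}i_\pm[\psi(X)]&=\sup_{t>0}\,i_\pm[\,A\mp cW(t)\,],\label{f1}\\
\min_{\|X\|\le c}r[\psi(X)]&=\sup_{t>0}\,i_+[\,A-cW(t)\,]+\sup_{t>0}\,i_-[\,A+cW(t)\,].\label{f2}
\end{align}
A single $X$ attains all three minima.
\end{theorem}

\begin{proof}
Replacing $B,C$ by $\sqrt c\,B,\sqrt c\,C$, we may assume that $c=1$. Let $p$ and $q$ be the two suprema in (\ref{f2}). For $\|X\|\le1$ we have $2|x^*BXCx|\le2\|B^*x\|\|Cx\|\le x^*W(t)x$. Hence
$$
A-W(t)\le\psi(X)\le A+W(t),
$$
which gives $i_+[\psi(X)]\ge p$ and $i_-[\psi(X)]\ge q$.

For a finite-dimensional subspace ${\cal M}\subseteq\cK$, let $\Omega_{\cal M}$ be the set of contractions $X$ for which the compression of $\psi(X)$ to ${\cal M}$ has $i_+\le p$ and $i_-\le q$. We claim that $\Omega_{\cal M}$ is nonempty. Let $J:{\mathbb C}^m\to\cK$ be an isometry onto ${\cal M}$, and take the polar decompositions
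$$
B^*J=V_1P^{1/2},\qquad CJ=V_2Q^{1/2},\qquad\text{where } P=J^*BB^*J,\ \ Q=J^*C^*CJ .
$$
The triple $(J^*AJ,P,Q)$ satisfies (\ref{hyp}) with $\min\{p,m\}$ and $\min\{q,m\}$. Let $U$ be given by Lemma \ref{pencil}. Then $X=V_1UV_2^*$ is a contraction with $J^*BXCJ=P^{1/2}UQ^{1/2}$, so $X\in\Omega_{\cal M}$.

By Lemma \ref{basic}(c), the sets $\Omega_{\cal M}$ are closed in the weak operator topology, in which the unit ball is compact. They decrease as ${\cal M}$ grows, so they have a common point $X$. For this $X$ we have $i_+[\psi(X)]\le p$ and $i_-[\psi(X)]\le q$.
\end{proof}

\begin{corollary}\label{free}
With the notation of Theorem \ref{ball}, and with no bound on $\|X\|$,
$$
\min_X i_\pm[\psi(X)]=\min_{c>0}\,\sup_{t>0}\,i_\pm[\,A\mp cW(t)\,],
$$
and a single $X$ minimizes both inertias.
\end{corollary}

\begin{proof}
Apply Theorem \ref{ball} to a ball that contains a minimizer of each inertia.
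\end{proof}

The ball also arises from a semi-definiteness restriction. The next corollary is not needed in later sections.

\begin{corollary}\label{psd}
Let the data in {\rm(\ref{phi})} be matrices. Assume that $\cS_+=\{X\in\cS\mid X\ge0\}$ is nonempty and that $B_1=C_2B_2+C_3B_3$ for some $C_2,C_3$. With $\widehat B=\begin{bmatrix}B_2\\B_3\end{bmatrix}$, partition $I-\widehat B\widehat B^\dag=[\,E_2,\,-E_3\,]$ conformally, and put
\begin{align*}
&A_0=E_2A_2E_2^*,\qquad Y_0=A_2E_2^*A_0^\dag E_3A_3,\qquad S_j=A_j-A_jE_j^*A_0^\dag E_jA_j\quad(j=2,3),\\
&A=A_1-C_2A_2C_2^*-C_3A_3C_3^*-C_2Y_0C_3^*-C_3Y_0^*C_2^*,\\
&W(t)=tC_2S_2C_2^*+t^{-1}C_3S_3C_3^* .
\end{align*}
Then
$$
\min_{X\in\cS_+}i_\pm[\phi(X)]=\max_{t>0}i_\pm[\,A\mp W(t)\,],
$$
and $\min_{X\in\cS_+}r[\phi(X)]$ is the sum of these two numbers.
\end{corollary}

\begin{proof}
The matrices $\widehat BX\widehat B^*$ with $X\in\cS_+$ are exactly the
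\begin{equation}\label{adm}
M=\begin{bmatrix}A_2&Y\\Y^*&A_3\end{bmatrix}\quad\text{with}\quad M\ge0,\quad [\,E_2,\,-E_3\,]M=0 .
\end{equation}
Since $E_2B_2=E_3B_3$, we also have $A_0=E_3A_3E_3^*$. Hence $S_j\ge0$ and $E_jS_jE_j^*=0$. Let $N=[\,E_2A_2,\,E_3A_3\,]$ and $M_0=N^*A_0^\dag N\ge0$. Then
$$
[\,E_2,\,-E_3\,]M_0=0,\qquad M-M_0=\begin{bmatrix}S_2&Y-Y_0\\(Y-Y_0)^*&S_3\end{bmatrix}.
$$
If (\ref{adm}) holds and $E=[\,E_2,\,0\,]$, then $EM=N$, so $M-M_0=M-ME^*(EME^*)^\dag EM\ge0$. Conversely, if $M-M_0\ge0$, then $[\,E_2,\,0\,]$ and $[\,0,\,E_3\,]$ annihilate $M-M_0$, and (\ref{adm}) follows.

By Lemma \ref{basic}(d), $Y$ therefore runs over $Y_0+S_2^{1/2}KS_3^{1/2}$ with $\|K\|\le1$. Apply Theorem \ref{ball} with $B=C_2S_2^{1/2}$, $C=S_3^{1/2}C_3^*$ and $c=1$.
\end{proof}

\section{The minimal rank and inertias of $A_1-B_1XB_1^*$ subject to two operator equations}

We use the notation (\ref{phi}), (\ref{spaces}) and (\ref{kappa}). Let $F_0,F_2,F_3$ be the orthogonal projectors onto $\cH_0,\cN_2,\cN_3$. Since $\R(B_j^*)$ is dense in $\cN_j^\perp$, a Hermitian $Y$ belongs to $\cS_0$ if and only if
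\begin{equation}\label{vanish}
y^*Yx=0\quad\text{whenever $x,y\in\cN_2^\perp$ or $x,y\in\cN_3^\perp$.}
\end{equation}
In particular, $F_2UF_3+F_3U^*F_2$ and $F_0V+V^*F_0$ belong to $\cS_0$ for all $U$ and $V$.

If $\cN_2+\cN_3$ is closed, then $\cH$ is the direct sum of the closed subspaces $\cH_0,\ldots,\cH_3$. These are mutually orthogonal, except possibly for $\cH_2$ and $\cH_3$. The associated idempotents $\Pi_0,\ldots,\Pi_3$ are bounded, and
\begin{equation}\label{ranges}
\R(\Pi_1^*),\ \R(\Pi_3^*)\subseteq\cN_2^\perp,\qquad \R(\Pi_1^*),\ \R(\Pi_2^*)\subseteq\cN_3^\perp .
\end{equation}
This gives an operator version of the parametrization used in \cite[Lemma 3.1]{T}.

\begin{lemma}\label{param}
Assume that $\cN_2+\cN_3$ is closed, and let $Y\in\cS_0$. Then $Y$ has both of the following forms.
\begin{enumerate}
\item[{\rm(a)}] $Y=V+V^*+N+N^*$, where $V=F_0V$ and $r(N)\le d$.
\item[{\rm(b)}] $Y=U+U^*+Z+Z^*$, where $U=F_2UF_3$, $\R(Z)\subseteq\cH_0$ and $r(Z)\le\min\{\dim\cH_0,\dim\cH_1\}$.
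\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y=\sum Y_{jl}$ with $Y_{jl}=\Pi_jY\Pi_l^*$. By (\ref{vanish}) and (\ref{ranges}), $Y_{jl}=0$ if $j,l\in\{1,3\}$ or $j,l\in\{1,2\}$. For (a), take $V=\frac12Y_{00}+Y_{01}+Y_{02}+Y_{03}$ and $N=Y_{23}$. For (b), take $U=\frac12Y_{00}+Y_{03}+Y_{20}+Y_{23}$ and $Z=Y_{01}$.
\end{proof}

The next lemma will deal with the term $Z+Z^*$ when it has finite rank.

\begin{lemma}\label{border}
Let $T:\cH\to\cK$ be an operator and let $\cE\subseteq\R(T)$ be a finite-dimensional subspace. Write $\Psi^\circ$ for the compression of an operator $\Psi$ on $\cK$ to $\cE^\perp$. Let $A$ be Hermitian on $\cK$ with $r(A^\circ)<\infty$. Then there is an integer $\delta\ge0$ with the following properties.
\begin{enumerate}
\item[{\rm(a)}] $i_\pm(A-TYT^*)\ge i_\pm[(A-TYT^*)^\circ]+\delta$ for every Hermitian $Y$.
\item[{\rm(b)}] There is a finite sum $M=\sum_j(f_je_j^*+e_jf_j^*)$, with $e_j\in\cE$ and $f_j\in\R(T)$, such that $i_\pm(A-M)\le i_\pm(A^\circ)+\delta$ for both signs.
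\end{enumerate}
\end{lemma}

\begin{proof}
With respect to $\cK=\cE^\perp\oplus\cE$, write
$$
A=\begin{bmatrix}A^\circ&D\\D^*&A'\end{bmatrix},\qquad T=\begin{bmatrix}T_0\\T'\end{bmatrix}.
$$
Since $\cE\subseteq\R(T)$, we have $\R(T_0)\subseteq\R(T)$. Put
$$
\cE_1=\{e\in\cE\mid De\in\R(A^\circ)+\R(T_0)\},\qquad \delta=\dim(\cE\ominus\cE_1),
$$
and let $J:{\mathbb C}^\delta\to\cE$ be an isometry onto $\cE\ominus\cE_1$.

(a) A vector $(v,h,\alpha)\in\cE^\perp\oplus\cH\oplus{\mathbb C}^\delta$ is orthogonal to the subspace
$$
\{(A^\circ u,\ T_0^*u,\ J^*D^*u)\mid u\in\cE^\perp\}
$$
if and only if $A^\circ v+T_0h+DJ\alpha=0$. This forces $J\alpha\in\cE_1$, so $\alpha=0$. The closure of the subspace therefore contains $0\oplus0\oplus{\mathbb C}^\delta$. Hence there are operators $U_n:{\mathbb C}^\delta\to\cE^\perp$ with
$$
A^\circ U_n\to0,\qquad T^*U_n=T_0^*U_n\to0,\qquad J^*D^*U_n\to I_\delta .
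$$
As $A^\circ$ has finite rank, also $U_n^*A^\circ U_n=(A^\circ U_n)^*(A^\circ)^\dag(A^\circ U_n)\to0$.

Let $\Psi=A-TYT^*$ and let $k\le i_+(\Psi^\circ)$ be finite. Choose $V:{\mathbb C}^k\to\cE^\perp$ with $V^*\Psi V=I_k$. Then
$$
[\,V,\,U_n,\,J\,]^*\,\Psi\,[\,V,\,U_n,\,J\,]\longrightarrow
\begin{bmatrix}I_k&0&V^*\Psi J\\0&0&I_\delta\\J^*\Psi V&I_\delta&J^*\Psi J\end{bmatrix}.
$$
The limit has $k+\delta$ positive eigenvalues, as the Schur complement of $I_k$ shows. Lemma \ref{basic}(a),(c) gives $i_+(\Psi)\ge k+\delta$. The proof for $i_-$ is the same.

(b) By the definition of $\cE_1$, we can write $D=A^\circ S+D_1+D_2$ with $\R(D_1)\subseteq\R(T_0)$ and $r(D_2)\le\delta$. The operator
$$
M=\begin{bmatrix}0&D_1\\D_1^*&A'-S^*A^\circ S\end{bmatrix}
$$
has the required form, because $\R(D_1)+\cE\subseteq\R(T)$. Moreover,
$$
A-M=[\,I,\,S\,]^*A^\circ[\,I,\,S\,]+\begin{bmatrix}0&D_2\\D_2^*&0\end{bmatrix}.
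$$
Now apply Lemma \ref{basic}(a),(b).
\end{proof}

The examples come from two families of vectors. One element of $\cS_0$ makes both families orthonormal, but every element of $\cS_0$ couples them only weakly.

\begin{lemma}\label{vectors}
Assume that $(\cN_2,\cN_3)$ is not semi-Fredholm and that $d\ge1$. Then there are $Y\in\cS_0$ and mutually orthogonal vectors $x_n$, $y_m$, indexed by the integers $n\ge1$ and $1\le m\le d$, such that
\begin{enumerate}
\item[{\rm(a)}] all these vectors together are orthonormal for the form $y^*Yx$;
\item[{\rm(b)}] for each $X\in\cS_0$ and each $m$, we have $y_m^*Xx_n=O(4^{-n})$ as $n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em Case 1: $\cN_2+\cN_3$ is closed.} Then $\cH_0$ and $\cH_1$ are infinite-dimensional. Choose orthonormal sequences $a_n\in\cH_0$ and $b_n\in\cH_1$, and put
$$
x_n=4^{-n}a_n+4^nb_n,\qquad Y'=\tfrac12\sum_n(a_nb_n^*+b_na_n^*)\in\cS_0 .
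$$
The $x_n$ are mutually orthogonal, and orthonormal for $Y'$.

Next choose isometries $R_j:\ell^2_d\to\cH$ with ranges in $\cH_j$, $j=2,3$, and put $J=\Pi_2^*R_2+\Pi_3^*R_3$. Then $R_2^*J=R_3^*J=I$, so $G=J^*J\ge I$. With $g_m$ the standard basis of $\ell^2_d$, put
$$
y_m=JG^{-1/2}g_m,\qquad Y''=\tfrac12(R_2GR_3^*+R_3GR_2^*)\in\cS_0 .
$$
Since $J^*Y''J=G=J^*J$, the $y_m$ are orthonormal both in $\cH$ and for $Y''$.

The $x_n$ and $Y'$ are supported on $\cH_0\oplus\cH_1$, while the $y_m$ and $Y''$ are supported on its orthogonal complement. So (a) holds for $Y=Y'+Y''$. For $X\in\cS_0$, (\ref{vanish}) and (\ref{ranges}) give $J^*Xb_n=0$, because $b_n\in\cN_2^\perp\cap\cN_3^\perp$. Hence $|y_m^*Xx_n|\le4^{-n}\|X\|$.

{\em Case 2: $\cN_2+\cN_3$ is not closed.} In Lemma \ref{halmos}, the part of $\cN_2+\cN_3$ in $\cH'$ is closed, and its part in $\cG\oplus\cG$ is $\R(S)\oplus\cG$. So $\R(S)$ is not closed, and $0$ is an accumulation point of the spectrum of $S$.

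Define $T=S(I-S^2)^{-1/2}$ on the spectral subspace of $S$ for $[0,\frac12]$. Choose pairwise disjoint compact intervals, the $n$th contained in $(0,16^{-n}]$, whose spectral subspaces $\cG_n$ for $T$ are nonzero. Take unit vectors $f_n\in\cG_n$, and define three vectors in $\cG_n\oplus\cG_n$ by
$$
u_n=(T^{-1}f_n,\,0),\qquad z_n=(0,\,f_n),\qquad w_n=(Tf_n,\,0).
$$
They satisfy $w_n^*u_n=1$, $\|w_n\|\le16^{-n}$ and
$$
z_n\in\cN_2,\qquad w_n-z_n\in\cN_3,\qquad u_n\in\cN_2^\perp,\qquad u_n+z_n\in\cN_3^\perp .
$$
The Hermitian operator $Y_n=\ii(z_nw_n^*-w_nz_n^*)$ is unchanged when $w_n$ is replaced by $w_n-z_n$. Hence $Y_n\in\cS_0$. The $Y_n$ act on mutually orthogonal subspaces and $\|Y_n\|\le2\cdot16^{-n}$, so the strongly convergent sum
$$
Y=\tfrac12\sum_n(-16)^nY_n
$$
is a bounded operator in $\cS_0$. For $\tau\in{\mathbb C}$ we have $(u_n+\tau z_n)^*Y_n(u_n+\tau z_n)=2\,{\rm Im}\,\tau$. The mutually orthogonal vectors $\xi_n=4^{-n}(u_n+(-1)^n\ii z_n)$ are therefore orthonormal for $Y$. Put $x_n=\xi_{2n}$ and $y_m=\xi_{2m-1}$. Then (a) holds.

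For $X\in\cS_0$ and all $j,l$, (\ref{vanish}) gives $u_l^*Xu_j=0$ and $u_l^*Xz_j+z_l^*Xu_j=-z_l^*Xz_j$. Consequently,
$$
(u_l-\ii z_l)^*X(u_j+\ii z_j)=-(1+\ii)\,z_l^*Xz_j .
$$
Thus $|y_m^*Xx_n|\le\sqrt2\cdot4^{-2n}\|X\|$, which proves (b).
\end{proof}

We can now solve Problem \ref{P1}.

\begin{theorem}\label{main}
Assume that the operator equations $B_2XB_2^*=A_2$ and $B_3XB_3^*=A_3$ have a common Hermitian solution, and let $\kappa$ be given by {\rm(\ref{kappa})}.
\begin{enumerate}
\item[{\rm(a)}] For all $A_1$ and $B_1$, the numbers
\begin{equation}\label{triple}
p=\min_{X\in\cS}i_+[\phi(X)],\qquad q=\min_{X\in\cS}i_-[\phi(X)],\qquad \rho=\min_{X\in\cS}r[\phi(X)]
\end{equation}
satisfy
\begin{equation}\label{region}
p+q\le\rho\le p+q+\kappa .
\end{equation}
\item[{\rm(b)}] If $p,q,\rho\in\{0,1,\ldots,\infty\}$ satisfy {\rm(\ref{region})}, then {\rm(\ref{triple})} holds for some Hilbert space $\cK_1$, some Hermitian $A_1$ and some partial isometry $B_1$.
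\end{enumerate}
\end{theorem}

\begin{proof}
(a) The first inequality is clear. For the second, we may assume that $p$, $q$ and $\kappa$ are finite. Let $X_+,X_-\in\cS$ attain $p$ and $q$, respectively.

Suppose first that the pair is not semi-Fredholm, so that $d=\kappa<\infty$. Then $\cN_2+\cN_3$ is the sum of a closed subspace and a finite-dimensional one, and is closed. By Lemma \ref{param}(a), $X_--X_+=V_0+V_0^*+N+N^*$ with $V_0=F_0V_0$ and $r(N)\le d$. The function
$$
\psi(V)=\phi(X_++F_0V+V^*F_0)
$$
has the form (\ref{psi}) and takes its values in $\phi(\cS)$. We have $i_+[\psi(0)]=p$. Also $\psi(V_0)=\phi(X_-)+B_1(N+N^*)B_1^*$, so $i_-[\psi(V_0)]\le q+d$. Corollary \ref{free} gives $\rho\le p+q+d$.

Now suppose that the pair is semi-Fredholm. By Lemma \ref{param}(b), $X_--X_+=U_0+U_0^*+Z+Z^*$, where $U_0=F_2U_0F_3$ and $Z$ has finite rank and range in $\cH_0$. Let $\cE=\R(B_1Z)$, and denote compression to $\cE^\perp$ by $^\circ$. Then $[B_1(Z+Z^*)B_1^*]^\circ=0$. Hence the function
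$$
\psi(U)=\phi(X_++F_2UF_3+F_3U^*F_2)^\circ,
$$
which has the form (\ref{psi}), satisfies $\psi(0)=\phi(X_+)^\circ$ and $\psi(U_0)=\phi(X_-)^\circ$. By Corollary \ref{free}, there is an $X_0\in\cS$ such that $A=\phi(X_0)$ satisfies
$$
i_+(A^\circ)\le i_+[\phi(X_+)^\circ],\qquad i_-(A^\circ)\le i_-[\phi(X_-)^\circ].
$$
In particular, $A^\circ$ has finite rank, so Lemma \ref{border} applies with $T=B_1$. Its part (a), with $Y=X_\pm-X_0$, gives
$$
i_+(A^\circ)+\delta\le p,\qquad i_-(A^\circ)+\delta\le q .
$$
In its part (b), write $e_j=B_1z_j$ with $z_j\in\cH_0$, and $f_j=B_1h_j$. Then $X=X_0+\sum_j(h_jz_j^*+z_jh_j^*)$ belongs to $\cS$, and $\phi(X)=A-M$ has $i_+\le p$ and $i_-\le q$. Hence $\rho\le p+q$.

(b) Adjoining to $\cK_1$ a summand on which $A_1=I_p\oplus(-I_q)$ and $B_1^*=0$ adds $(p,q,p+q)$ to the triple of minima. It therefore suffices to realize $(0,0,k)$ for $k\le\kappa$. For $k=0$, take $A_1=0$ and $B_1=0$.

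Let $1\le k\le\kappa$, so that Lemma \ref{vectors} applies. For a fixed $X_0\in\cS$ we have $\cS=X_0+\cS_0$, and $B_1X_0B_1^*$ can be absorbed into $A_1$. So we may assume that $\cS=\cS_0$.

Let $\cK_1=\ell^2\oplus\ell^2_k$, with standard basis vectors $e_n$ and $g_m$. Put $\alpha_n=\|x_n\|^{-1}$ and $\beta_m=\|y_m\|^{-1}$, and define an isometry $B_1^*$ by
$$
B_1^*e_n=\alpha_nx_n,\qquad B_1^*g_m=\beta_my_m .
$$
By Lemma \ref{vectors}(a), $B_1YB_1^*=\Delta^2$, where $\Delta$ is diagonal with entries $\alpha_n,\beta_m$. In particular, $\Delta$ is bounded and injective. Partition the positive integers into $k$ infinite sets $\Gamma_m$, and define
$$
v_m=g_m+\sum_{n\in\Gamma_m}2^{-n}e_n,\qquad A_1=\tfrac12\,\Delta\Big(\sum_mv_mv_m^*\Big)\Delta .
$$
The $v_m$ are mutually orthogonal and $\|v_m\|^2\le2$. Hence $0\le A_1\le\Delta^2$ and $r(A_1)=k$. Thus $\phi(0)\ge0$ and $\phi(Y)\le0$, so both minimal inertias are zero. The minimal rank is at most $k$.

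Let $X\in\cS_0$ and let $l\le k$ be finite. For $j,m\le l$ and $n_j\in\Gamma_j$, Lemma \ref{vectors}(b) gives
$$
\frac{2^{n_j+1}}{\alpha_{n_j}\beta_m}\;g_m^*\phi(X)e_{n_j}
=(I_l)_{mj}-2^{n_j+1}y_m^*Xx_{n_j}=(I_l)_{mj}+O(2^{-n_j}).
$$
For large $n_1,\ldots,n_l$, this $l\times l$ matrix is nonsingular. Hence $r[\phi(X)]\ge l$, and the minimal rank equals $k$.
\end{proof}

\begin{corollary}\label{equiv}
Assume that $\cS$ is nonempty. The following are equivalent.
\begin{enumerate}
\item[{\rm(a)}] The kernels of $B_2$ and $B_3$ are nested or form a semi-Fredholm pair.
\item[{\rm(b)}] The identity {\rm(\ref{law})} holds for all $A_1$ and $B_1$.
\item[{\rm(c)}] For all $A_1$ and $B_1$, if each of $B_1XB_1^*\le A_1$ and $B_1XB_1^*\ge A_1$ has a solution in $\cS$, then the three equations $B_jXB_j^*=A_j$ have a common Hermitian solution.
\end{enumerate}
In particular, {\rm(\ref{law})} holds under a single consistent operator equation, with no assumption on the ranges.
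\end{corollary}

\begin{proof}
Condition (a) says that $\kappa=0$, so it implies (b) by Theorem \ref{main}(a). Clearly (b) implies (c). If $\kappa\ge1$, the triple $(0,0,1)$ occurs and (c) fails. For a single equation, take $B_3=0$ and $A_3=0$.
\end{proof}

\begin{corollary}\label{example}
Let $\cH=\ell^2\oplus\ell^2\oplus\ell^2\oplus\ell^2$, and let
$$
B_2(h_0,h_1,h_2,h_3)=(h_1,h_3),\qquad B_3(h_0,h_1,h_2,h_3)=(h_1,h_2),\qquad A_2=A_3=0 .
$$
There are a Hermitian $A_1$ and a partial isometry $B_1$ such that $\phi(\cS)$ contains a positive semi-definite operator and a negative semi-definite operator, but no operator of finite rank.
\end{corollary}

\begin{proof}
All four spaces in (\ref{spaces}) are infinite-dimensional, so $\kappa=\infty$ and $(0,0,\infty)$ occurs.
\end{proof}

Thus (\ref{law}) can fail even when $B_1,B_2,B_3$ all have bounded Moore--Penrose inverses.

\section{The least norm of a rank minimizer subject to one or two matrix equations}

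In this section the data are matrices over ${\mathbb Q}(\ii)$, written in binary, while $X$ remains a complex matrix. For an integer $\rho$, put
$$
\mu(\rho)=\min\{\,\|X\|\mid X\in\cS,\ r[\phi(X)]\le\rho\,\},
$$
with $\mu(\rho)=\infty$ if there is no such $X$. The {\em norm test with factor $\gamma$} is the following promise problem. Given the data, $\rho$ and a rational $c>0$, distinguish $\mu(\rho)\le c$ from $\mu(\rho)>\gamma c$. Let $L$ denote the length of the input.

\begin{theorem}\label{hard}
\begin{enumerate}
\item[{\rm(a)}] Under a single consistent equation $B_2XB_2^*=A_2$, the norm test with factor $3$ can be solved in polynomial time.
\item[{\rm(b)}] Under two equations, the norm test with factor $2^{L^{1-\varepsilon}}$ is NP-hard for each fixed $0<\varepsilon<1$. This holds even if $A_2=A_3=0$ and $\rho$ is the minimal rank of $\phi$ on $\cS$.
\end{enumerate}
\end{theorem}

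\begin{proof}
(a) Put $F=I-B_2^\dag B_2$ and $X_0=B_2^\dag A_2(B_2^\dag)^*$. Every matrix $X_0+FV+V^*F$ is a solution. Conversely, a solution $X$ satisfies $X_0=(I-F)X(I-F)$, and it has this form with $V=FX(I-\frac12F)$. For this choice, $\|X_0\|\le\|X\|$ and $\|V\|\le\|X\|$. Accept if and only if
\begin{equation}\label{test}
\|X_0\|\le c\qquad\text{and}\qquad\min_{\|V\|\le c}r[\phi(X_0+FV+V^*F)]\le\rho .
\end{equation}
If $\mu(\rho)\le c$, we accept. If we accept, then $\mu(\rho)\le3c$.

The first condition in (\ref{test}) says that $cI\pm X_0\ge0$. By (\ref{f2}), the second requires the maxima over $t>0$ of $i_\pm[M_\pm(t)]$, where
$$
M_\pm(t)=t\,\phi(X_0)\mp c\,(t^2B_1FB_1^*+B_1B_1^*).
$$
Expand $\det(zI-M_\pm(t))$ in powers of $z$, and let $g_\pm(t)\in{\mathbb Q}[t]$ be the lowest coefficient that is not identically zero. The positive roots of $g_\pm$ divide $(0,\infty)$ into intervals on which $M_\pm(t)$ has constant rank, and hence constant inertia. By Lemma \ref{basic}(c), the inertias at a root are no larger than those nearby. So one rational point from each interval suffices. Finding these points and computing the inertias there takes polynomial time by standard algorithms \cite{BPR}.

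(b) We reduce from the NP-complete problem {\sc Partition} \cite{GJ}. Given positive integers $a_1\le\cdots\le a_k$, it asks whether $\sum_j\sigma_ja_j=0$ for some signs $\sigma_j=\pm1$. Put
$$
\lambda_j=j^2a_j,\qquad\lambda=\lambda_k,\qquad\Lambda={\rm diag}(\lambda_1,\ldots,\lambda_k),\qquad v=(1,\tfrac12,\ldots,\tfrac1k)^T .
$$
The $\lambda_j$ are distinct positive integers, and $\|v\|^2<2$. For a positive integer $b$, to be chosen below, put
$$
K=7\cdot2^bk^3\lambda^4,\qquad c=2K\lambda,\qquad P=\frac{vv^*}{v^*v},\qquad D=I_k+(K-1)P .
$$
Thus $\|D^{-1}\|\le1$ and $Dv=Kv$. Take $A_2=A_3=0$ and
$$
B_2=[\,I_k,\ 0\,],\qquad B_3=[\,-\ii K^2I_k,\ I_k\,],\qquad
B_1=\begin{bmatrix}D^{-1}B_2\\D^{-1}B_3\end{bmatrix},\qquad
A_1=\begin{bmatrix}I_k&0\\0&\Lambda^2\end{bmatrix}.
$$
The elements of $\cS$ and the corresponding values of $\phi$ are
$$
X=\begin{bmatrix}0&Y\\Y^*&\ii K^2(Y-Y^*)\end{bmatrix},\qquad
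\phi(X)=\begin{bmatrix}I_k&-U\\-U^*&\Lambda^2\end{bmatrix},\qquad Y=DUD,
$$
where $U\in{\mathbb C}^{k\times k}$ is arbitrary. Hence $r[\phi(X)]=k+r(\Lambda^2-U^*U)$. The minimal rank is $\rho=k$, and it is attained exactly when $U^*U=\Lambda^2$.

Suppose that $\sum_j\sigma_ja_j=0$ for some signs, and take $U={\rm diag}(\sigma_j\lambda_j)$. Then $v^*Uv=0$, so $PUP=0$ and $Y=U+(K-1)(PU+UP)$. As $Y$ is Hermitian, $\|X\|=\|Y\|\le2K\lambda$. Thus $\mu(\rho)\le c$.

Suppose instead that no such signs exist. Let $X$ be any rank minimizer, and put $\eta=\|X\|/K^2$. Then $\|U\|=\lambda$, and the blocks of $X$ give
$$
\|U-U^*\|\le\|Y-Y^*\|\le\eta,\qquad |v^*Uv|=K^{-2}|v^*Yv|\le2\eta .
$$
It follows that $\|U^2-\Lambda^2\|=\|(U-U^*)U\|\le\eta\lambda$, and so $\|U\Lambda^2-\Lambda^2U\|\le2\eta\lambda^2$. For $j\ne l$ we have $|\lambda_j^2-\lambda_l^2|\ge3$, and hence $|u_{jl}|\le\eta\lambda^2$. The diagonal entries of $U^2-\Lambda^2$ now give
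$$
|u_{jj}^2-\lambda_j^2|\le\eta\lambda+(k-1)\eta\lambda^3\le k\eta\lambda^3 .
$$
One of the two numbers $|u_{jj}\pm\lambda_j|$ is at least $1$, so the other is at most $k\eta\lambda^3$. Thus, for suitable signs $\sigma_j$, every entry of $U-{\rm diag}(\sigma_j\lambda_j)$ has modulus at most $k\eta\lambda^3$. Therefore
$$
1\le\Big|\sum_j\sigma_ja_j\Big|\le|v^*Uv|+k^3\eta\lambda^3\le3k^3\lambda^3\eta .
$$
This gives $\mu(\rho)\ge K^2/(3k^3\lambda^3)>2^bc$.

Finally, $L\le\pi b$, where $\pi$ is a fixed polynomial in the length of the {\sc Partition} instance. Choose a polynomially bounded $b$ with $b^\varepsilon\ge\pi$. Then $L^{1-\varepsilon}\le b$, and the reduction runs in polynomial time.
\end{proof}

The reduction uses numbers of exponential magnitude, so Theorem \ref{hard}(b) does not assert strong NP-hardness.

\section{Conclusions}

Given the inertia formulas of \cite[Theorem 3.3]{T}, its minimal rank formula amounts to the identity (\ref{law}). For operators, this identity survives under one equation. Under two equations it survives for all $A_1,B_1$ exactly when the kernels are nested or form a semi-Fredholm pair. For every other pair, the gap takes all values from $0$ to $d$ and no others. For matrices, the minimal rank under two equations has a closed formula, but the least norm at which it is attained cannot be estimated within $2^{L^{1-\varepsilon}}$ in polynomial time unless ${\rm P}={\rm NP}$.

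The following questions remain open here.
\begin{enumerate}
\item[(a)] Remove the assumption $\R(B_1^*)\subseteq\R(B_2^*)+\R(B_3^*)$ from Corollary \ref{psd}.
\item[(b)] Find formulas for each of the two minimal inertias under an arbitrary pair of operator equations.
\item[(c)] Determine the best polynomial-time factor in the norm test for rank minimizers, in terms of the least nonzero angle between $\cN_2$ and $\cN_3$. That angle is exponentially small in our reduction.
\end{enumerate}

\end{document}
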